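# Beyond Submodular Priors: Exact Minimization of Higher Order Energies with Data Terms of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper enlarges the class of higher order energies whose global minimum can be found in polynomial time. We consider real valued labels and non-convex data terms which are lower envelopes of parabolas of a common curvature $\mu$. For such data terms a convex prior need not be submodular. It is enough that its denoiser (proximal map) preserves order and can be computed efficiently. We show that this holds for the thin plate under tension, on any weighted graph and with a quadratic or Huber bending penalty, whenever the tension $\tau$ and the stiffness $\beta$ satisfy $\tau^2\ge4\beta\mu$. In the quadratic case one st-mincut gives the global minimum.

We then prove a dichotomy on periodic pixel grids. It covers all non-negative quadratic priors, with cliques of any fixed size, which vanish on constant images and are invariant under translations and quarter turns. If the denoising filter of the prior has no negative coefficient, one st-mincut minimizes the energy. Otherwise minimization is NP-hard. In particular, the threshold $\tau^2=4\beta\mu$ is sharp.

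## I. INTRODUCTION

Many problems in Computer Vision are posed as the minimization of an energy made of a data term and a smoothness prior. The data term is often far from convex. In stereo, for instance, a pixel may have several plausible matches. Graph cuts nevertheless find the global minimum when the prior is a convex function of first differences [9], or more generally a sum of submodular pairwise terms [15]. Related exact methods exist for continuous labels [14] and for quadratic forms with non-positive off-diagonal entries [1]. All of them rely on the submodularity of the prior.

Move making algorithms [4] ask only that each move be submodular, and they return approximate solutions. Kohli *et al.* [10] extended them to a family of higher order potentials. They also showed where this approach stops: potentials which favour slanted planes lead to non-submodular moves.

**Second order priors:** Penalties on second derivatives are among the oldest models of surfaces [18], but their combination with non-convex data terms has resisted global optimization. Woodford *et al.* [22] use moves which are solved approximately. The lifting used for first order priors does not carry over directly [5]. Vogt and Lellmann [21] propose a lifting for Laplacian priors, and observe that the usual thresholding step fails for it. The general theory points the same way, since submodularity is essentially the only source of tractability for finite valued potentials when arbitrary unary terms and clique structures are allowed [11].

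Arbitrary unary terms, however, may have arbitrarily sharp minima, whereas a smooth noise model gives minima of bounded curvature. We show that such a bound changes the boundary of tractability. The relevant object is the *denoiser* of the prior, i.e. the map which sends an image corrupted by Gaussian noise to its MAP reconstruction. For real valued labels and data terms of curvature $\mu$, as defined in section II, we prove the following.

1. A convex prior whose denoiser preserves order and is efficiently computable can be minimized exactly (Theorem 1).
2. The thin plate under tension is such a prior if $\tau^2\ge4\beta\mu$ (Theorem 2). This prior is not submodular, and with a Huber penalty it is not pairwise.
3. For quadratic smoothness priors on the periodic grid which are invariant under translations and quarter turns, order preservation is also necessary unless P = NP (Theorem 3).
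4. Below the threshold, one cut approximates the quadratic plate energy with non-negative data terms. On weighted graphs its approximation factor is optimal up to a constant unless P = NP (Theorem 4).

To our knowledge, no polynomial time exact algorithm was previously known for these second order energies. Note that sharper data terms require more tension. Our hardness results show that this cannot be avoided.

Two of our tools are classical. The change of variables in section III is the half-quadratic construction of Geman and Yang [7], a case of Toland duality [19]. The condition $\tau^2\ge4\beta\mu$ is known in the theory of fourth order differential equations, where it gives comparison principles [3]. Our contribution is to show that these ideas lead to exact algorithms, and that they locate the boundary of tractability.

**Organization of the Paper:** Section II fixes the notation. Section III reduces the problem to submodular minimization and applies the reduction to second order priors. Section IV proves the dichotomy. Section V treats approximation below the threshold, and section VI returns to planarity preserving potentials. Section VII lists some open problems.

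## II. PRELIMINARIES

A labelling $\mathbf x\in\mathbb R^N$ assigns a real value, such as a disparity, to each of $N$ pixels. Its energy is

$$E(\mathbf x)=\sum_i\theta_i(x_i)+R(\mathbf x),\tag{1}$$

where the prior $R$ is a sum of clique potentials. All numbers in the input are rational. Inequalities between vectors are taken coordinatewise.

### A. Data Terms of Bounded Curvature

We say that the data terms have *curvature* $\mu>0$ if they are given in the form

$$\theta_i(t)=\min_{1\le l\le k_i}\Big\{\frac\mu2(t-a_{il})^2+b_{il}\Big\}.\tag{2}$$

The *candidates* $a_{i1}<\dots<a_{ik_i}$ and the *offsets* $b_{il}$ are arbitrary. The usual discrete labelling problem is the limit $\mu\to\infty$.

Smooth data terms can be brought into this form. Suppose that $-\mu'\le\theta''\le\mu$. The parabolas of curvature $\mu$ which are tangent to $\theta$ lie above it. If the points of tangency have spacing $h$, their lower envelope exceeds $\theta$ by at most $(\mu+\mu')h^2/8$ on the sampled interval.

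### B. Submodular Functions

*Submodularity:* A function $F$ on a product of totally ordered sets is submodular if

$$F(\mathbf a\vee\mathbf a')+F(\mathbf a\wedge\mathbf a')\le F(\mathbf a)+F(\mathbf a'),\tag{3}$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

A variable with $k$ values can be encoded by binary variables $t_1\ge\dots\ge t_{k-1}$. On finite sets this turns $F$ into a submodular function on a ring family. It can therefore be minimized in polynomial time whenever it can be evaluated in polynomial time [16].

### C. Denoisers

*Denoiser:* For a convex prior $R:\mathbb R^N\to\mathbb R$, let

$$\Phi(\mathbf a)=\min_{\mathbf x}\Big\{R(\mathbf x)+\frac\mu2\|\mathbf x-\mathbf a\|^2\Big\}.\tag{4}$$

The denoiser $S(\mathbf a)$ is the unique minimizer in (4). By a theorem of Moreau [13], $\Phi$ is continuously differentiable and

$$\nabla\Phi(\mathbf a)=\mu\,(\mathbf a-S(\mathbf a)).\tag{5}$$

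*Order preservation:* The denoiser preserves order if $\mathbf a\ge\mathbf a'$ implies $S(\mathbf a)\ge S(\mathbf a')$. In words, brightening one input pixel never darkens an output pixel.

## III. EXACT MINIMIZATION

Let $\mathbf a$ range over the ways of choosing one candidate at each pixel, and let $b(\mathbf a)$ be the sum of the chosen offsets. Exchanging the two minimizations in (1) and (2) gives

$$\min_{\mathbf x}E(\mathbf x)=\min_{\mathbf a}\{\Phi(\mathbf a)+b(\mathbf a)\}.\tag{6}$$

If $\mathbf a$ is optimal on the right, then $S(\mathbf a)$ is optimal on the left.

### A. Conditions on the Denoiser

*Theorem 1:* Let the data terms have curvature $\mu$, and let $R$ be a convex prior whose denoiser preserves order. If $\Phi$ and $S$ can be evaluated exactly in polynomial time, then a global minimum of $E$ can be found in polynomial time. If $R$ is quadratic, one st-mincut suffices.

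*Proof:* Given $\mathbf a$ and $\mathbf a'$, put $\mathbf m=\mathbf a\wedge\mathbf a'$ and $\mathbf d=\mathbf a-\mathbf m\ge0$. Then $\mathbf a\vee\mathbf a'=\mathbf a'+\mathbf d$ and $\mathbf d\cdot(\mathbf a'-\mathbf m)=0$. Equation (5) gives

$$\begin{aligned}&[\Phi(\mathbf a'+\mathbf d)-\Phi(\mathbf a')]-[\Phi(\mathbf m+\mathbf d)-\Phi(\mathbf m)]\\&\qquad=-\mu\int_0^1\mathbf d\cdot\big(S(\mathbf a'+s\mathbf d)-S(\mathbf m+s\mathbf d)\big)\,ds\le0.\end{aligned}$$

Thus $\Phi$ is submodular. As $b$ is a sum of unary terms, the right side of (6) can be minimized in polynomial time.

Now let $R(\mathbf x)=\frac12\mathbf x^\top Q\mathbf x-\mathbf f^\top\mathbf x$ and $K=(Q+\mu I)^{-1}$. Then $S(\mathbf a)=K(\mu\mathbf a+\mathbf f)$, so order preservation means that $K$ has no negative entry. Further,

$$\Phi(\mathbf a)=\frac\mu2\|\mathbf a\|^2-\frac12(\mu\mathbf a+\mathbf f)^\top K(\mu\mathbf a+\mathbf f).\tag{7}$$

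We use the graph construction of [9], [15]. Write $a_i=a_{i1}+\sum_l(a_{i,l+1}-a_{il})t_{il}$ with binary variables $t_{i1}\ge t_{i2}\ge\cdots$, and enforce this ordering by edges of infinite weight. Terms which depend on one $a_i$ are linear in the binary variables. Every other term has the form $-c\,tt'=c\,t(1-t')-c\,t$ with $c\ge0$, which is an edge of weight $c$ plus a linear term. ■

### B. The Thin Plate under Tension

Let $L$ be the Laplacian of a graph on the pixels with symmetric weights $w_{ij}\ge0$, i.e. $(L\mathbf x)_i=\sum_jw_{ij}(x_i-x_j)$. The weights may depend on image contrast. We consider the prior

$$R(\mathbf x)=\sum_i\rho_i\big((L\mathbf x)_i\big)+\frac\tau2\,\mathbf x^\top L\mathbf x-\mathbf f^\top\mathbf x,\tag{8}$$

where each $\rho_i$ is convex and has a $\beta$-Lipschitz derivative. We call $\beta$ the *stiffness* and $\tau$ the *tension*. The linear term will be needed in section VI.

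On the 4-connected grid each $\rho_i$ is a potential on five pixels. If the grid is periodic with unit weights and $\rho_i(t)=\beta t^2/2$, the first sum equals the usual thin plate energy $\frac\beta2\sum(x_{11}^2+2x_{12}^2+x_{22}^2)$, where the subscripts denote finite differences. Pixels two steps apart in a row then interact with the positive coefficient $\beta$. Hence the prior is not submodular for any $\beta>0$, however large $\tau$ is.

*Theorem 2:* If $\tau>0$ and $\tau^2\ge4\beta\mu$, the denoiser of the prior (8) preserves order. If in addition the $\rho_i$ are piecewise quadratic, then $E$ can be minimized exactly in polynomial time for all data terms of curvature $\mu$. If they are quadratic, one st-mincut suffices.

*Proof:* We adapt the maximum principle argument of [3, Lemma 3.1] to graphs and to non-quadratic penalties. The labelling $\mathbf x=S(\mathbf a)$ satisfies

$$L\rho'(L\mathbf x)+\tau L\mathbf x+\mu\mathbf x=\mu\mathbf a+\mathbf f,$$

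where $\rho'$ applies $\rho_i'$ to coordinate $i$. Let $\mathbf a\ge\mathbf a'$ and $\mathbf u=S(\mathbf a)-S(\mathbf a')$. Subtracting the two equations gives $LBL\mathbf u+\tau L\mathbf u+\mu\mathbf u\ge0$. Here $B$ is a diagonal matrix of difference quotients of the $\rho_i'$, so its entries $B_i$ lie in $[0,\beta]$. With $c=\tau/2$ and $\mathbf v=BL\mathbf u+c\mathbf u$, this becomes

$$L\mathbf v+cL\mathbf u+\mu\mathbf u\ge0.\tag{9}$$

Let $\mathbf u$ attain its minimum at pixel $i$, and $\mathbf v$ at pixel $j$. Then $(L\mathbf u)_i\le0$ and $(L\mathbf v)_j\le0$. The first of these inequalities gives

$$v_j\le v_i\le cu_i\le cu_j.\tag{10}$$

We claim that $z=-(L\mathbf u)_j$ is non-negative. If $B_j>0$, this follows from $B_jz=cu_j-v_j\ge0$. If $B_j=0$, then (10) holds with equality throughout. So $\mathbf u$ is also minimal at $j$, and again $z\ge0$.

Inequality (9) at pixel $j$ now gives $\mu u_j\ge cz$. Therefore

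$$cu_i\ge v_j=cu_j-B_jz\ge\Big(\frac{c^2}\mu-\beta\Big)z\ge0.$$

Hence $\mathbf u\ge0$, and the denoiser preserves order.

If the $\rho_i$ are piecewise quadratic, we split each argument into one variable per piece. This turns (4) into a convex quadratic program, which can be solved exactly in polynomial time [12]. Theorem 1 completes the proof. ■

The condition of the theorem reads $\beta/\tau\le\tau/(4\mu)$. When $\mu$ is small compared with $\tau$, the second order term can thus outweigh the first order term by a large factor.

There are similar examples of every order. If $Q+\mu I=\mu\prod_j(I+c_jL)$ with all $c_j>0$, each factor has a non-negative inverse by the case $\beta=0$ of Theorem 2. Theorem 1 then applies to the prior $\frac12\mathbf x^\top Q\mathbf x$.

## IV. CHARACTERIZING QUADRATIC PRIORS

We now show that order preservation is the exact condition for a large family of priors. For $u=(u_1,u_2)\in\mathbb Z^2$, let $|u|$ be its Euclidean length and let $u^\perp=(-u_2,u_1)$. Fix a finitely supported function $q:\mathbb Z^2\to\mathbb Q$, with Fourier transform $\hat q(\xi)=\sum_uq(u)e^{\mathrm i\xi\cdot u}$, such that

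$$q(u^\perp)=q(u),\qquad\hat q\ge0,\qquad\hat q(0)=0.\tag{11}$$

On a periodic square grid of any size it defines the prior

$$R_q(\mathbf x)=\frac12\sum_p\sum_uq(u)\,x_px_{p+u}.\tag{12}$$

The constraints (11) say that the prior is invariant under quarter turns, is non-negative, and vanishes on constant images. An example is the sum of squared responses of any bank of zero mean filters which is closed under quarter turns.

Let $K:\mathbb Z^2\to\mathbb R$ have Fourier transform $1/(\mu+\hat q)$. We call $\mu K$ the *denoising filter*, since the denoiser is convolution with it. Note that $K(u)=K(-u)=K(u^\perp)$ and $K(0)>0$. Also $K$ decays exponentially, because its transform is analytic.

*Theorem 3:* Fix a rational $\mu>0$ and a function $q$ satisfying (11). Consider the energies on periodic square grids with prior $R_q$ and data terms of curvature $\mu$.

(a) If $K(u)\ge0$ for all $u$, one st-mincut gives a global minimum.

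(b) Otherwise minimization is NP-hard. This holds even with at most two candidates per pixel, and even if an additive error $N^{-C_0}$ is allowed, for some constant $C_0$.

On a grid of side $Z$, the matrix in (7) has the entries

$$K_Z(p-p')=\sum_{z\in\mathbb Z^2}K(p-p'+Zz).$$

Part (a) therefore follows from Theorem 1.

Part (b) is harder because the reduction cannot choose the interactions. They are fixed by $K$, have infinite range, and are known only to contain one negative value. We will place pixels far apart to form wires in which only consecutive elements interact appreciably. We then use the negative value to build two wires with the same end points, one which copies a bit and one which inverts it.

### A. Properties of the Denoising Filter

Let $M(r)=\max_{|u|\ge r}|K(u)|$. In this section all constants depend only on $q$ and $\mu$.

*Lemma 1:* If $q\ne0$, there are constants $c,C>0$ such that for all $r\ge1$ and $s\ge0$,

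$$M(r)\ge e^{-Cr}\qquad\text{and}\qquad M(r+s)\le Cr^2e^{-cs}M(r).$$

*Lemma 2:* If $K$ takes a negative value, there are non-zero vectors $t_1,\dots,t_m\in\mathbb Z^2$ such that $\sum_it_i=0$ and $\prod_iK(t_i)<0$.

Both lemmas are proved in the Appendix.

### B. Hardness for Filters with a Negative Coefficient

*Proof of Theorem 3(b):* Finding a maximum independent set is NP-hard in planar graphs of maximum degree three [6]. Let $G$ be such a graph with $n$ vertices, where $n$ is large. In polynomial time, $G$ can be drawn on a grid of polynomial size with its edges as internally disjoint grid paths [20]. We encode the problem as an Ising model with a field, as in [2].

Fix the vectors of Lemma 2, and let $\sigma_i$ be the sign of $K(t_i)$. Let $r=\lceil A\log n\rceil$, where $A$ is a large constant.

**Long bonds:** Choose $v$ with $|v|\ge r$ and $|K(v)|\ge M(r)/2$. Put

$$D=|v|,\qquad J=|K(v)|,\qquad\gamma=J/D.$$

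Lemma 1 gives $D\le2r$ and $\gamma\ge n^{-O(1)}$. Since $M(D)\le2J$, it also gives

$$|K(u)|\le2CD^2e^{-cs}J\qquad\text{whenever }|u|\ge D+s.\tag{13}$$

Choose signs $\epsilon_i$ so that $t_i'=\epsilon_it_i$ satisfies $t_i'\cdot v\ge0$. For $j_0=\lceil D^{2/3}\rceil$ we have

$$|v+j_0t_i'|\ge\sqrt{D^2+D^{4/3}}\ge D+\tfrac13D^{1/3}.$$

By (13), $|K(v+j_0t_i')|\le J/2$. So along the sequence $v+jt_i'$, $0\le j\le j_0$, the value of $|K|$ drops at some step by at least $J/(2j_0)\ge2\gamma$. We can therefore select vectors $v_i=v+O(D^{2/3})$ with

$$|K(v_i)|-|K(v_i+t_i')|\ge\gamma.\tag{14}$$

**Wires:** The pixels used in the construction are called *active*, and each has the two candidates $\pm1$. By (7), active pixels $p$ and $p'$ interact through the term $-K(p-p')a_pa_{p'}$, up to the factor $\mu^2$ and the effect of periodicity. We call $K(p-p')$ their *coupling*.

A *site* is either one active pixel or a pair of them. A *section* of type $i$, starting at pixel $y$, is a sequence of three sites. It has two forms:

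$$\begin{aligned}\text{plain:}&\quad y,\quad y+v_i,\quad y+2v_i;\\\text{twisted:}&\quad y,\quad\{y+v_i,\ y+v_i+t_i'\},\quad y+2v_i+t_i'.\end{aligned}$$

In a plain section, both couplings between consecutive sites equal $K(v_i)$.

We call the pair in a twisted section *locked* if its values are $(s,\sigma_is)$ for some $s=\pm1$. A locked pair acts as the single variable $s$. Its couplings to the first and last pixels of the section are

$$K(v_i)+\sigma_iK(v_i+t_i')\qquad\text{and}\qquad K(v_i+t_i')+\sigma_iK(v_i).$$

The second is $\sigma_i$ times the first. So the product of the two couplings is positive in a plain section and has sign $\sigma_i$ in a twisted one. By (14), all these couplings have magnitude at least $\gamma$.

A *wire* consists of sections of types $1,\dots,m$, each starting at the last pixel of the one before. We use two wires. In the first, section $i$ is twisted exactly when $\epsilon_i=1$. In the second, it is twisted exactly when $\epsilon_i=-1$. Since $\sum_it_i=0$, both have the same total displacement

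$$T=2\sum_iv_i+\sum_{\epsilon_i=1}t_i=2\sum_iv_i-\sum_{\epsilon_i=-1}t_i.$$

Since $\prod_i\sigma_i=-1$, the product of the couplings is positive in one wire and negative in the other. We call these the *copying* and the *inverting* wire. Rotating them by a quarter turn gives wires with the same couplings and displacement $T^\perp$.

**Layout:** Map the point $(j,j')$ of the drawing of $G$ to the pixel $jT+j'T^\perp$. Replace every unit segment of the drawing by a wire. On each edge of $G$, use the inverting wire for one segment and the copying wire for the others. The number of active pixels is bounded by a polynomial in $n$ which does not depend on $A$.

Let $d=T/(2m)=v+O(D^{2/3})$. Each site lies within $O(D^{2/3})$ of its own point of the square lattice $\mathbb Zd+\mathbb Zd^\perp$. These points form the drawing with every segment subdivided into $2m$ parts. Two of them are therefore lattice neighbours only if their sites are consecutive on a wire.

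It follows that pixels in distinct, non-consecutive sites are at distance at least $\sqrt2D-O(D^{2/3})\ge1.4D$. By (13), their coupling has magnitude at most $2CD^3e^{-0.4cD}\gamma$. We choose $A$ so large that these magnitudes sum to at most $\gamma/10$.

Place the layout in a periodic grid whose side $Z$ exceeds twice its diameter by at least $n$. By exponential decay, replacing $K$ with $K_Z$ changes the couplings by at most $\gamma/10$ in total.

**Data terms:** Each inactive pixel has the single candidate $0$. For an edge $e$ of $G$, let $J_e\ge\gamma$ be the smallest magnitude of a coupling between consecutive sites on its path, with all pairs locked. For a pixel $p$ which represents a vertex of $G$, put

$$h_p=\gamma-\sum_{e\ni p}J_e,$$

and give its candidate $a_p$ the offset $\mu^2(|h_p|-h_pa_p)\ge0$. All other offsets are zero. We round the $h_p$ to rational numbers, with total error at most $\gamma/10$.

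The construction needs the values of $K$ only to precision $n^{-O(1)}$. These can be computed in polynomial time from the geometric series

$$\frac1{\mu+\hat q}=\frac1\Lambda\sum_{j\ge0}\Big(1-\frac{\mu+\hat q}\Lambda\Big)^j,\qquad\Lambda=\mu+\sum_u|q(u)|.$$

**Correctness:** By (7), the objective on the right of (6) is a constant plus $\mu^2H(\mathbf a)$, where $|H-H_0|\le3\gamma/10$ and

$$H_0(\mathbf a)=-\sum_{\{p,p'\}}K(p-p')\,a_pa_{p'}-\sum_ph_pa_p.$$

Here the first sum runs only over pixels in the same site or in consecutive sites, and the second over the vertex pixels.

Fix the values at the vertex pixels and minimize $H_0$ over the rest. Every pair is then locked. Indeed, flipping the second pixel of an unlocked pair gains the constant $2|K(t_i)|$, while the other two couplings of that pixel tend to zero as $n$ grows.

The path of an edge $e=pp'$ is now a chain of binary variables whose couplings have negative product. If $a_p\ne a_{p'}$, all its terms can be minimized at once. Otherwise at least one cannot, and the least additional cost is $2J_e$. The path therefore contributes $J_ea_pa_{p'}$ plus a constant.

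Let $U$ be the set of vertices with $a_p=1$. Up to a constant, the resulting value of $H_0$ is

$$\sum_{e=pp'}J_e(1+a_p)(1+a_{p'})-2\gamma|U|=4\sum_{e\subseteq U}J_e-2\gamma|U|.\tag{15}$$

Removing an end point of an edge inside $U$ decreases (15). Its minimum is thus $-2\gamma\,\alpha(G)$, where $\alpha(G)$ is the size of a maximum independent set.

Finally, suppose that $E(\mathbf x)$ is within $\mu^2\gamma$ of the minimum. Let $\mathbf a$ consist of the candidates which attain the values $\theta_p(x_p)$. Then $\Phi(\mathbf a)+b(\mathbf a)\le E(\mathbf x)$, so $H_0(\mathbf a)$ is within $1.6\gamma$ of its minimum. The corresponding set $U$ is within $1.6\gamma$ of minimizing (15). Removing end points of edges inside $U$ gives an independent set of size greater than $\alpha(G)-1$, which is a maximum one. Since $\gamma\ge n^{-O(1)}$ and $n\le N\le n^{O(1)}$, the theorem follows. ■

### C. Non-quadratic Priors and the Sharp Threshold

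The hardness extends to any prior which looks like $R_q$ near zero, whether or not it is convex.

*Corollary 1:* Let $q$ and $\mu$ be as in Theorem 3(b). Let $R\ge0$ be a prior on periodic grids with $|R(\mathbf x)-R_q(\mathbf x)|=O(N\|\mathbf x\|_\infty^3)$ whenever $\|\mathbf x\|_\infty$ is below a fixed constant. Then minimizing $E$ with data terms of curvature $\mu$ is NP-hard, even with some inverse polynomial additive error.

*Proof:* Take an instance from the preceding proof. Let $\Delta\le1$ be an inverse polynomial error for which it is hard, and let $B=E(\mathbf 0)+1$. Multiply the candidates by $\eta$ and the offsets by $\eta^2$. For the prior $R_q$ this only rescales the problem.

Under either prior, a labelling of energy at most $\eta^2B$ satisfies $\|\mathbf x\|_\infty\le\eta(1+\sqrt{2B/\mu})$. On this box the two energies differ by at most $\eta^3N^{O(1)}$, which is below $\eta^2\Delta/4$ for a suitable $\eta=N^{-O(1)}$. Hence a labelling within $\eta^2\Delta/2$ of the minimum for $R$ is within $\eta^2\Delta$ of the minimum for $R_q$. ■

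*Corollary 2:* Fix rational $\beta,\mu>0$ and $\tau\ge0$. Consider the prior (8) with $\mathbf f=0$ on periodic 4-connected grids with unit weights. Let every $\rho_i$ be the same quadratic or Huber function, equal to $\beta t^2/2$ near zero. For data terms of curvature $\mu$, minimization takes polynomial time if $\tau^2\ge4\beta\mu$ and is NP-hard otherwise.

*Proof:* The first case is Theorem 2. In the second, Corollary 1 reduces the claim to finding a negative value of $K$ for the quadratic plate.

The sums $\kappa(j)=\sum_{j'}K(j,j')$ have Fourier transform

$$\frac1{\beta\lambda^2+\tau\lambda+\mu}=\frac1{\beta(\lambda+z)(\lambda+\bar z)}=-\frac1{\beta\operatorname{Im}z}\operatorname{Im}\frac1{\lambda+z},$$

where $\lambda=2-2\cos\xi$. The number $z$ is not real because $\tau^2<4\beta\mu$. Let $\omega+\omega^{-1}=2+z$ with $|\omega|<1$. The Fourier coefficients of $1/(\lambda+z)$ are $\omega^{|j|}/(\omega^{-1}-\omega)$. So $\kappa(j)=\operatorname{Im}(c_0\omega^{|j|})$ for some $c_0\ne0$. As $\omega$ is not real, this sequence takes negative values, and hence so does $K$. ■

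## V. APPROXIMATION BELOW THE THRESHOLD

We now ask how well the quadratic plate can be minimized when the tension is too small. The relevant parameter is $\zeta=\tau/(2\sqrt{\beta\mu})$, which is unchanged if the energy or the edge weights are rescaled. We use the normalization $\beta=\mu=1$, so that

$$E_\zeta(\mathbf x)=\sum_i\theta_i(x_i)+\tfrac12\|L\mathbf x\|^2+\zeta\,\mathbf x^\top L\mathbf x.\tag{16}$$

*Theorem 4:* Fix a rational $\zeta\in(0,1)$. Consider the energies (16) on weighted graphs, with non-negative data terms of curvature $1$. One st-mincut gives a labelling within a factor $1/\zeta$ of the minimum. Achieving a factor smaller than $1/(1280\,\zeta)$ is NP-hard.

*Proof:* Theorem 2 minimizes $E_1$ exactly. The first claim follows from $E_\zeta\le E_1\le E_\zeta/\zeta$.

For the second we use a theorem of Håstad [8]. Given $m$ sets of size four on $n$ elements, it is NP-hard to distinguish between two cases. In the first, some colouring of the elements by $\pm1$ leaves no set monochromatic. In the second, every colouring leaves at least $m/10$ sets monochromatic.

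Represent each element by a cluster of $M=\lceil128nm/\zeta\rceil$ vertices with candidates $\pm1$, joined in all pairs by edges of weight $64m/\zeta$. Represent each set by a vertex $s$ with candidates $0,\pm\frac12$. Join $s$ with weight $1/(4M)$ to every vertex of its four clusters. All offsets are zero. Note that $(L\mathbf x)_s=x_s-y_s$, where $y_s$ is the mean of $\mathbf x$ over these clusters.

In the first case, give each cluster its colour and put $x_s=y_s$. The data terms vanish, and $\mathbf x^\top L\mathbf x\le m$. The vector $L\mathbf x$ vanishes at the set vertices and has magnitude at most $m/(2M)$ elsewhere. The energy is therefore at most $\zeta m+nm^2/(8M)\le2\zeta m$.

In the second case, consider any labelling of energy at most $m$. The tension term forces the values within a cluster to differ by at most $1/8$. The data terms force some value in each cluster to be within $1/8$ of $\pm1$. So each cluster is within $1/4$ of one colour, and $|y_s|\ge3/4$ for at least $m/10$ sets. For each such set,

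$$\theta_s(x_s)+\tfrac12(x_s-y_s)^2\ge\tfrac14\big(\tfrac34-\tfrac12\big)^2=\tfrac1{64}.$$

The minimum energy is thus at least $m/640$. The ratio between the two cases is at least $1/(1280\,\zeta)$. ■

## VI. PLANARITY PRESERVING PRIORS

Kohli *et al.* [10] considered a discrete potential which gives its lowest cost to planes of every slope. We first show that its smooth local counterparts are hard to minimize, however small $\mu$ is.

*Corollary 3:* Let $\psi\ge0$ be a potential on a fixed window which vanishes on all planar patches. Suppose that it is three times continuously differentiable near zero, with a non-zero rational Hessian at zero. Let $R$ be the sum of $\psi$ over all windows of a periodic grid, and suppose that $R$ is invariant under quarter turns. Then minimizing $E$ is NP-hard for every rational curvature $\mu>0$.

*Proof:* The Hessian form of $\psi$ at zero is positive semidefinite and vanishes on planar patches. It is therefore a sum of squares of filters which annihilate planes. So the quadratic part $R_q$ of $R$ satisfies (11), with $q\ne0$ and $\hat q(\xi)=O(|\xi|^4)$.

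It follows that $\hat K(\xi)=1/\mu+O(|\xi|^4)$, and hence $\sum_u|u|^2K(u)=0$. By Lemma 1, $K$ is not supported at the origin alone, so it takes a negative value. Corollary 1 applies by Taylor's theorem. ■

Theorem 2 still gives two ways to use such potentials. Take a rectangular 4-connected grid with unit weights. Let the $\rho_i\ge0$ be piecewise quadratic functions as in (8), with $\rho_i(0)=0$, and with $\rho_i\equiv0$ at border pixels. The prior in

$$E^{\mathrm{plate}}(\mathbf x)=\sum_i\theta_i(x_i)+\sum_i\rho_i\big((L\mathbf x)_i\big)$$

then vanishes on all planes. Let $\tau>0$ satisfy $\tau^2\ge4\beta\mu$.

**Optimal moves:** Given the current labelling $\mathbf y$, move to a minimizer of

$$E^{\mathrm{plate}}(\mathbf x)+\frac\tau2(\mathbf x-\mathbf y)^\top L(\mathbf x-\mathbf y).\tag{17}$$

Up to a constant, the prior in (17) has the form (8), so the optimal move can be computed in polynomial time. It never increases $E^{\mathrm{plate}}$. Unlike an expansion or swap move, it lets all pixels choose among all of their candidates at once.

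**Tension relative to a plane:** Alternatively, add to $E^{\mathrm{plate}}$ the single global potential

$$\min_{g\in[-\Gamma,\Gamma]^2}\ \frac\tau2\sum_{pp'}\big(x_p-x_{p'}-g\cdot(p-p')\big)^2,\tag{18}$$

where the sum runs over the edges of the grid. The resulting prior vanishes exactly on the planes whose slope lies in $[-\Gamma,\Gamma]^2$.

For fixed $g$, Theorem 2 applies. For fixed $\mathbf x$, the function of $g$ in (18) is a separable quadratic with second derivatives at most $\tau N$. We try all $g$ on a mesh of spacing $h$ which includes the end points of each coordinate range. Rounding the optimal $g$ to this mesh costs at most $\tau Nh^2/4$. Hence $O(1+\Gamma^2\tau N/\varepsilon)$ exact minimizations give the global minimum to within $\varepsilon$.

## VII. CONCLUSIONS

We have shown that, for data terms of bounded curvature, a convex higher order prior can be minimized exactly if its denoiser preserves order and is efficiently computable. This includes second order priors which are not submodular. For the quadratic priors of section IV the condition is also necessary unless P = NP: such a prior is tractable exactly when its denoising filter has no negative coefficient.

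Several questions remain open. We do not know whether the dichotomy extends to all smooth convex priors, since Corollary 1 detects a failure of order preservation only near the zero labelling. We also do not know the explicit threshold for the plate built from horizontal and vertical triples alone, without the mixed term. Finally, the graphs in Theorem 1 are dense, and we have not studied their practical performance.

## APPENDIX I: PROOFS OF LEMMAS

Let $\delta$ be the unit impulse at the origin, and let $P=\mu\delta+q$. Then $P*K=\delta$. Choose $w$ so that $P$ is supported in $|u|\le w$, and write $\|P\|=\sum_u|P(u)|$.

*Proof of Lemma 1:* Choose a unit vector $\ell$ such that $\ell\cdot t$ has a unique maximizer $t^*$ on the support of $P$. The support is symmetric and has more than one point, so $\ell\cdot t^*>0$. Let $c_1>0$ be the minimum of $\ell\cdot(t^*-t)$ over the other points $t$ of the support.

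If $\ell\cdot u\ge0$, then $u+t^*\ne0$, and so $\sum_tP(t)K(u+t^*-t)=0$. Hence some point $u'=u+t^*-t$ with $t\ne t^*$ satisfies

$$|K(u')|\ge\frac{|P(t^*)|}{\|P\|}\,|K(u)|,\qquad\ell\cdot u'\ge\ell\cdot u+c_1.$$

Start at $u=0$, where $K(0)>0$, and repeat this step $\lceil r/c_1\rceil$ times. We reach a point of length at least $r$, which proves the first inequality.

The argument for the second is in the style of Simon's correlation inequality [17]. Let $K'$ equal $K$ on $|u|\ge r$ and zero elsewhere, and put $F=P*K'$. For $|y|\ge r+w$ we have $F(y)=(P*K)(y)=0$. Thus $F$ is supported on $O(r^2)$ points, and $|F|\le\|P\|M(r)$ everywhere. Since $K'=K*F$, every $u$ with $|u|\ge r+s$ satisfies

$$|K(u)|\le\|P\|\,M(r)\sum_{|y|<r+w}|K(u-y)|.$$

In this sum $|u-y|\ge s-w$. The exponential decay of $K$ gives the result. ■

*Proof of Lemma 2:* Suppose that no such vectors exist. The support of $K$ is symmetric, so every element of the lattice which it generates is a sum $t_1+\dots+t_j$ of points of the support. Define

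$$\chi(t_1+\dots+t_j)=\prod_i\operatorname{sign}K(t_i).$$

This is well defined. Indeed, $K$ is even and $K(0)>0$, so subtracting two representations with different signs would give the vectors of the lemma.

Thus $\chi$ is a homomorphism from the lattice to $\{\pm1\}$. By prescribing $\xi\cdot u\in\{0,\pi\}$ on a basis of the lattice, we can write $\chi(u)=e^{\mathrm i\xi\cdot u}$ for some $\xi\in\mathbb R^2$. Using (11),

$$\sum_u|K(u)|=\sum_uK(u)e^{\mathrm i\xi\cdot u}=\frac1{\mu+\hat q(\xi)}\le\frac1\mu=\sum_uK(u).$$

Hence $K$ has no negative value, which is a contradiction. ■
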